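\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\pf}[1]{\vspace{0.25cm}\noindent{\bf Proof of #1.}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\begin{center}{\bf\LARGE On the exact price of a simple barrier in the dividend problem for a diffusion with transaction costs}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Bai and Paulsen (Stochastic Process.\ Appl.\ 122, 2012) found optimal dividend policies with two levels for diffusions whose drift $\mu$ grows faster than the discount rate $\lambda$ at low capital. We ask how much is lost by using instead the best simple barrier for the given initial capital.

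For a nondegenerate diffusion with regular coefficients and $\mu'\leq\rho\lambda$, $\rho>1$, the optimal value under fixed and proportional costs is at most $(3+\sqrt{\rho})/2$ times the best barrier value. This constant is sharp. We also find the sharp constant when $\mu'>\lambda$ on at most $n$ intervals; for the class of Bai and Paulsen it equals $2$, whatever $\rho>1$ is. With $m$ levels, the worst relative loss is of exact order $(\rho-1)/m$ as $m\to\infty$.
\end{abstract}

\section{Introduction and problem formulation}
Let $W$ be a Brownian motion on a filtered probability space that satisfies the usual conditions. In the absence of dividends, the capital of a company solves
$$dX_t=\mu(X_t)dt+\sigma(X_t)dW_t,\qquad X_0=x\geq0.$$
Taking an amount $\xi$ out of the company gives the shareholders $k\xi-K$, where $k>0$ and $K>0$. A strategy $\pi$ consists of stopping times $\tau_i$, strictly increasing while finite and tending to infinity, and amounts $\xi_i\in(0,X^\pi_{\tau_i}]$ that are known at time $\tau_i$. Here
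$$X_t^\pi=x+\int_0^t\mu(X_s^\pi)ds+\int_0^t\sigma(X_s^\pi)dW_s-\sum_i\xi_i1_{\{\tau_i<t\}}.$$
With $\tau^\pi=\inf\{t:X_t^\pi<0\}$ and a discount rate $\lambda>0$, put
$$V_\pi(x)=E_x\Big[\sum_i e^{-\lambda\tau_i}(k\xi_i-K)1_{\{\tau_i\leq\tau^\pi\}}\Big],\qquad V^*(x)=\sup_\pi V_\pi(x)\in[0,\infty].$$

\begin{definition}
Let $0=a_1<b_1\leq a_2<b_2\leq\dots\leq a_m<b_m<a_{m+1}=\infty$. Call $[0,b_1),(a_2,b_2),\dots,(a_m,b_m)$ the waiting intervals, and for each $i$ let $c_i<b_i$ be a point in one of them. The $m$-level strategy with levels $(a_i,b_i,c_i)$ pays nothing in the waiting intervals, and brings the capital down to $c_i$ whenever it lies in $[b_i,a_{i+1}]$.

A one-level strategy is called a simple barrier strategy. It is written $\pi_{b,c}$, and its value is $V_{b,c}$. The supremum of $V_\pi(x)$ over strategies with at most $m$ levels is denoted by $V_m^*(x)$.
\end{definition}

The supremum is taken separately for each $x$, so the levels may depend on the initial capital. The following assumptions, taken from \cite{BP12}, are always in force.
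\begin{itemize}
\item[A1.] $\mu$ and $\sigma$ grow at most linearly on $[0,\infty)$.
\item[A2.] $\mu$ and $\sigma$ are $C^1$, and $\mu,\sigma,\mu',\sigma'$ are Lipschitz continuous.
\item[A3.] $\sigma^2>0$ on $[0,\infty)$.
\end{itemize}
By A3, ruin occurs as soon as the capital reaches zero.

If $\mu'\leq\lambda$, barrier strategies suffice. This is due to Shreve, Lehoczky and Gaver \cite{SLG} when there is no fixed cost, and to Paulsen \cite{P07} in the present model. Bai and Paulsen \cite{BP10,BP12} relaxed the condition to
\begin{itemize}
\item[A4.] For some $x_\lambda\in[0,\infty)$, $\mu'>\lambda$ on $[0,x_\lambda)$ and $\mu'\leq\lambda$ on $[x_\lambda,\infty)$.
\end{itemize}
They solved that problem apart from one exceptional case, and found that a second level can be needed. For earlier examples in which a single barrier fails, see \cite{Al98,Eg08}. Strategies with several bands for L\'evy processes are studied in \cite{APP}, and diffusions with two-valued coefficients in \cite{GWWZ,WXYYZ}. For a general diffusion without fixed cost, Saarinen \cite{Sa} has recently given necessary and sufficient conditions for a barrier to be optimal.

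These papers decide whether a barrier is optimal, or find what replaces it. Estimates of the loss from a suboptimal barrier are available in other settings, such as the Cram\'er--Lundberg model near its diffusion limit \cite{CY} and exponential utility \cite{EK}. We know of no earlier bound on $V^*/V_1^*$ for diffusions that violate $\mu'\leq\lambda$, even under A4. The idea of judging a simple rule by its worst ratio to the optimum is familiar from auction theory \cite{HR}.

We measure the failure of $\mu'\leq\lambda$ by a number $\rho>1$ and by $n\in\{0,1,\dots,\infty\}$.
\begin{itemize}
\item[A5.] $\mu'\leq\rho\lambda$ on $[0,\infty)$, and the set $\{y\geq0:\mu'(y)>\lambda\}$ has at most $n$ connected components.
\end{itemize}
By A2, every drift satisfies A5 with $n=\infty$ and some $\rho$. Under A4 we can take $n=1$.

\vspace{0.2cm}
{\bf Problem 1.} Find the smallest constant $C(\rho,n)$ such that $V^*\leq C(\rho,n)V_1^*$ for all diffusions that satisfy A1--A3 and A5.

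\vspace{0.2cm}
{\bf Problem 2.} Under A1--A3 and $\mu'\leq\rho\lambda$, find the worst-case rate at which $V_m^*$ approaches $V^*$ as $m\to\infty$.

\vspace{0.2cm}
Section 2 contains the comparison with simple barriers on which the solutions rest. The two problems are solved in Sections 3 and 4, and the proofs are collected in the appendix.

\section{Some preliminary results}
In this section and in the appendix we take $k=\lambda=1$. This is achieved by replacing $(K,\mu,\sigma^2)$ with $(K/k,\mu/\lambda,\sigma^2/\lambda)$ and dividing all values by $k$. Assume A5 and write
$$f(y)=\mu(y)-y,\qquad\kappa=\rho-1,\qquad Lv=\tfrac12\sigma^2v''+\mu v'-v,$$
so that $f'\leq\kappa$. Also put
\begin{equation}
\theta=\frac{\sqrt\rho-1}{\sqrt\rho+1},\qquad R_j=\sum_{0\leq i<j}\theta^i,\qquad R_\infty=\frac{1+\sqrt\rho}{2}.\label{R}
\end{equation}

By a \emph{solution} we mean a solution of $Lv=0$. Three elementary facts will be used repeatedly.
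\begin{itemize}
\item[F1.] If $Lv\geq0$ on an open interval, $v$ has no positive local maximum there.
\item[F2.] A positive solution has $v''>0$ wherever $v'=0$. Thus $v'$ has at most one zero, at which it changes from negative to positive.
\item[F3.] If $v$ is a solution and $u(y)=v(y)-y$, then $Lu=-f$. In particular $f=u-\frac12\sigma^2u''$ wherever $u'=0$.
\end{itemize}
Let $g$ be the solution with $g(0)=0$ and $g'(0)=1$. By F2, $g'>0$.

The value of an $m$-level strategy is computed from the bottom up by It\^o's formula. It has slope one on the payment intervals, and on $[a_i,b_i]$ it is the solution $v$ determined by
\begin{equation}
v(a_i)=V_\pi(a_i),\qquad v(b_i)=V_\pi(c_i)+b_i-c_i-K.\label{bvp}
\end{equation}
Here $V_\pi(0)=0$, and $V_\pi(c_i)=v(c_i)$ if $c_i\geq a_i$. In particular,
\begin{equation}
V_{b,c}(y)=\frac{b-c-K}{g(b)-g(c)}\,g(y\wedge b)+(y-b)^+.\label{simple}
\end{equation}

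An optimal strategy need not exist, so we work on a bounded interval $[0,B]$ with $B>K$. Let $\varphi$ be the solution with $\varphi(B)=1$ and $\varphi'(B)=-1$. By F2 it is positive and decreasing on $[0,B]$. Call $v$ \emph{$L$-concave} if $v/\varphi$ is a concave function of $g/\varphi$; the affine functions then correspond to the solutions. This transformation is standard in optimal stopping \cite{DK} and was applied to impulse control in \cite{Eg08}.

\begin{lemma}\label{trunc}
For each $B>K$ there is a continuous, strictly increasing, $L$-concave function $V=V^B$ on $[0,B]$, with $V(0)=0$, that has the following properties. Put
$$U(y)=V(y)-y,\qquad\bar U(y)=\max_{[0,y]}U,\qquad A=\{y:U(y)=\bar U(y)-K\}.$$
\begin{itemize}
\item[(a)] $U\geq\bar U-K$, $B\in A\subset(K,B]$, and $LV=0$ on $(0,B)\setminus A$.
\item[(b)] If $a\in A$ and $a<B$, then $U'(a)=0$ and $f(a)\leq U(a)$.
\item[(c)] $V^*(x)\leq\liminf_{B\to\infty}V^B(x)$ for every $x\geq0$.
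\end{itemize}
\end{lemma}

Since $U<\bar U$ on the compact set $A$, the function $\bar U$ is constant near each point of $A$. Hence $U$ takes finitely many values $U_1<U_2<\cdots$ on $A$, and the sets $A_j=\{y\in A:U(y)=U_j\}$ lie in increasing order. Define
$$a_1=0,\qquad b_j=\min A_j,\qquad a_{j+1}=\max A_j,\qquad c_j=\min\{y:U(y)=U_j+K\}.$$
Then $0\leq c_1<b_1$, and $a_j<c_j<b_j$ for $j\geq2$. The point $c_j$ maximizes $U$ on $[0,b_j]$, and
\begin{equation}
V(b_j)-V(c_j)=b_j-c_j-K>0.\label{jump}
\end{equation}

A component of $(b_1,B)\setminus A$ will be called a \emph{gap}. A gap is either one of the intervals $(a_j,b_j)$, $j\geq2$, or it has both endpoints in the same $A_j$, in which case we call it \emph{flat}. The two kinds correspond to parts (b) and (a), respectively, of Theorem 3.1 in \cite{BP12}.

\begin{lemma}\label{count}
There are at most $n$ gaps.
\end{lemma}

We compare $V$ with the simple strategies $\pi_{b_j,c_j}$. Let
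$$h_j(y)=V_{b_j,c_j}(y)-y,\qquad w_j=h_j(b_j),$$
so that $V_{b_j,c_j}(y)=y+w_j$ for $y\geq b_j$. On $[0,b_1]$, $V$ is a multiple of $g$. By (\ref{simple}) and (\ref{jump}) it therefore equals $V_{b_1,c_1}$ there, and $w_1=U_1$.

\begin{lemma}\label{level}
For $j\geq2$ there is a unique solution $e_j$ with $e_j(a_j)=1$ and $e_j(c_j)=e_j(b_j)$. It satisfies $0<e_j\leq1$ on $[a_j,b_j]$, and $\delta_j:=e_j(b_j)<1$. Moreover:
\begin{itemize}
\item[(a)] $U-h_j=(U_{j-1}-h_j(a_j))e_j\geq0$ on $[a_j,b_j]$.
\item[(b)] If $f\leq F$ on $[a_j,b_j]$ for a constant $F$, then $F>U_j$ and
$$F-U_j\geq\delta_j(F-U_{j-1}).$$
\end{itemize}
\end{lemma}

By part (a), the loss $U_j-w_j$ can exceed $U_{j-1}-w_{j-1}$ only if $h_j(a_j)<w_{j-1}$. The next lemma shows that this forces the drift to be low somewhere between the two levels.

\begin{lemma}\label{reset}
If $j\geq2$ and $h_j(a_j)<w_{j-1}$, there is a point $z\in[b_{j-1},a_j]$ with
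$$f(z)\leq h_j(z)\leq h_j(a_j).$$
\end{lemma}

From such a point $f$ can rise only at rate $\kappa$, which limits the growth of $U_j$ through Lemma \ref{level}(b). This leads to the main estimate.

\begin{proposition}\label{main}
Let $a\in A_J$ and $w=\max_{j\leq J}w_j$. Then
$$0<a+w\leq V(a)\leq R_J(a+w).$$
\end{proposition}

\section{Solution of Problem 1}
We return to arbitrary $k,K,\lambda>0$. With the notation (\ref{R}), define
$$C(\rho,n)=1+R_n=1+\frac{1+\sqrt\rho}{2}\left(1-\Big(\frac{\sqrt\rho-1}{\sqrt\rho+1}\Big)^n\right).$$

\begin{theorem}\label{upper}
Under A1--A3 and A5,
$$V^*(x)\leq C(\rho,n)V_1^*(x),\qquad x\geq0.$$
In particular, $V^*\leq\frac12(3+\sqrt\rho)V_1^*$ whenever $\mu'\leq\rho\lambda$, and $V^*\leq2V_1^*$ under A4.
\end{theorem}

The bound does not involve the volatility or the costs, and it cannot be improved.

\begin{theorem}\label{sharp}
Let $k,K,\lambda>0$, $\rho>1$, $1\leq n\leq\infty$ and $C<C(\rho,n)$. There are smooth $\mu$ and $\sigma$ that satisfy A1--A3 and A5, and an $x>0$, such that
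$$CV_1^*(x)<V^*(x)<\infty.$$
For $n=1$, the drift can be chosen to satisfy A4 as well.
\end{theorem}

Thus the condition $\mu'\leq\lambda$ is not stable. It gives $C(\rho,0)=1$, but as soon as $\mu'$ may exceed $\lambda$ by any fixed amount, a simple barrier can lose nearly half the value. Further intervals on which $\mu'>\lambda$ add only $\theta,\theta^2,\dots$ to the worst ratio. If only $n$ is prescribed, the sharp constant is $\sup_\rho C(\rho,n)=n+1$.

\vspace{0.2cm}
{\bf Remark.} The examples behind Theorem \ref{sharp} have a sawtooth drift of slope $\rho\lambda$, whose teeth grow geometrically with ratio $\sqrt\rho/(\sqrt\rho-1)$. Informally, a long tooth lets the drift become large, but it also adds to the lump sum that any lower barrier collects at once. The square root comes from balancing the two effects. The volatility in these examples varies strongly, and we do not claim that $C(\rho,n)$ is sharp for a prescribed $\sigma$.

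\section{Solution of Problem 2}
The instability at $\rho=1$ disappears when a second level is allowed, however many levels the optimum may need.

\begin{theorem}\label{multi}
Assume A1--A3 and A5. For all $x\geq0$ and $m\geq1$:
\begin{itemize}
\item[(a)] $\displaystyle V^*(x)\leq V_{m+1}^*(x)+\frac{\rho-1}{m}(kx-K)^+\leq\Big(1+\frac{\rho-1}{m}\Big)V_{m+1}^*(x)$.
\item[(b)] $V^*(x)\leq\frac12(1+\sqrt\rho)V_2^*(x)$.
\item[(c)] If $n<\infty$, then $V^*(x)=V_{n+1}^*(x)$.
\end{itemize}
\end{theorem}

Part (c) is a statement about suprema, which need not be attained. It shows that two levels exhaust the value in every case of A4, including the case R8 that was set aside in \cite{BP12}.

We do not know the best constants in (a) and (b), but the rate in (a) is the right one, already for constant volatility.

\begin{theorem}\label{rate}
There is an absolute constant $c_0>0$ with the following property. Let $k,K,\lambda>0$ and $\rho>1$. For every sufficiently large $m$ there are a drift with $\mu'\leq\rho\lambda$ and a constant $\sigma$ that satisfy A1--A3, and an $x>0$, such that
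$$V_m^*(x)\leq2kx\qquad\mbox{and}\qquad V_m^*(x)+c_0\frac{\rho-1}{m}kx\leq V^*(x)<\infty.$$
\end{theorem}

\appendix
\section{Appendix: Proofs}
Recall that $k=\lambda=1$. In the two constructions we are also free to choose $K$. Indeed, replacing $\mu(y),\sigma(y),K,x$ by $\alpha\mu(y/\alpha),\alpha\sigma(y/\alpha),\alpha K,\alpha x$ with $\alpha>0$ multiplies all values by $\alpha$ and preserves A1--A5.

\pf{Lemma \ref{trunc}}
Let $Mv(y)=\max_{0\leq c\leq y}\{v(c)+y-c-K\}$. Let $\mathcal S$ be the set of continuous, nonnegative, $L$-concave $v$ on $[0,B]$ with $v\geq Mv$. It contains $g/\min_{[0,B]}g'$. Its pointwise infimum $V$ is nonnegative and $L$-concave, and $V(0)=0$. As an infimum of continuous functions $V$ is upper semicontinuous, and a finite concave function on a compact interval is lower semicontinuous. So $V$ is continuous. Since $M$ is monotone, $V\geq MV$.

Let $\tilde V$ be the least $L$-concave majorant of the continuous function $(MV)^+$. It is continuous and $\tilde V\leq V$, so $M\tilde V\leq MV\leq\tilde V$. Hence $\tilde V\in\mathcal S$ and $\tilde V=V$. The least concave majorant of a continuous function agrees with that function at the endpoints, and is affine on every interval where the two differ. Thus $V(B)=MV(B)\geq B-K>0$, and by concavity $V>0$ on $(0,B]$. Since $MV(y)=y+\bar U(y)-K$, the set where $V=(MV)^+$ is $\{0\}\cup A$, and $0\notin A$. This proves (a), except for $A\subset(K,B]$.

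Let $a\in A$ with $a<B$. Near $a$, $\bar U$ is constant, and so $U\geq U(a)$. By concavity there is a solution $v\geq V$ with $v(a)=V(a)$. Then
$$v(y)-y\geq U(y)\geq U(a)=v(a)-a$$
near $a$. So $v(y)-y$ has a local minimum at $a$, $U'(a)=0$, and F3 gives $f(a)\leq U(a)$. This is (b).

On $(0,\min A)$, $V$ is a positive multiple of $g$. On every other component of $(0,B)\setminus A$ it is a positive solution with initial slope one. By F2 and (b), $V'>0$ throughout $(0,B)$. If $a\in A$, then $a-c-K=V(a)-V(c)>0$ for some $c\in[0,a)$, so $a>K$.

For (c), start the uncontrolled process at $y\in(0,B)$, and let $S$ be a stopping time not later than its exit from $(0,B)$. With $v\geq V$ the solution tangent at $y$,
$$E_y[e^{-S}V(X_S)]\leq E_y[e^{-S}v(X_S)]=V(y).$$
Now take any strategy, let $x<B$, and let $T_B$ be the first time the capital reaches $B$ before ruin. Apply the last inequality conditionally between successive payments. A payment before $T_B$ lowers $V(X^\pi)$ by at least $(\xi_i-K)^+$, because $V$ is increasing and $V\geq MV$. Summing, and using $V\geq0$, we get
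$$E_x\Big[\sum_ie^{-\tau_i}(\xi_i-K)^+1_{\{\tau_i\leq\tau^\pi,\ \tau_i<T_B\}}\Big]\leq V^B(x).$$
By A1, $T_B\uparrow\infty$ as $B\to\infty$, and (c) follows by monotone convergence.

\pf{Lemma \ref{count}}
Let $(a,b)$ be a gap. For $y$ slightly below $b$,
$$U(y)>\bar U(y)-K=U(b)\geq U(a).$$
So $U$ attains its maximum over $[a,b]$ at an interior point $c$, and $f(c)\geq U(c)>U(b)\geq U(a)$ by F3. Lemma \ref{trunc}(b) gives $f(c)>f(a)$, and also $f(c)>f(b)$ if $b<B$. Hence $f'>0$ at some point of $(a,c)$, and if $b<B$, $f'<0$ at some point of $(c,b)$. For different gaps, the points of the first kind therefore lie in different components of $\{f'>0\}$.

\pf{Lemma \ref{level}}
The solutions that take equal values at $c_j$ and $b_j$ are the multiples of $\varphi+\alpha g$, where
$$\alpha=\frac{\varphi(c_j)-\varphi(b_j)}{g(b_j)-g(c_j)}>0.$$
So $e_j$ exists, is unique, and is positive. Its derivative vanishes somewhere in $(c_j,b_j)$. By F2,
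\begin{equation}
e_j'(a_j)<0<e_j'(b_j),\label{esign}
\end{equation}
$\delta_j=e_j(c_j)<1$, and $e_j\leq1$ on $[a_j,b_j]$.

On $[a_j,b_j]$ we have $V=\beta_1\varphi+\beta_2g$. By concavity this solution majorizes $V$ on all of $[0,B]$, and evaluation at $0$ gives $\beta_1\geq0$. By (\ref{simple}) and (\ref{jump}), $U-h_j=V-V_{b_j,c_j}$ is a solution on $[a_j,b_j]$ with equal values at $c_j$ and $b_j$, and its coefficient of $\varphi$ is $\beta_1$. It is therefore a nonnegative multiple of $e_j$. Since $U(a_j)=U_{j-1}$, (a) follows.

For (b), F3 gives $F\geq f(c_j)\geq U(c_j)>U_j$. The function $D=U-F+(F-U_{j-1})e_j$ satisfies
$$LD=F-f\geq0,\qquad D(a_j)=0,\qquad D(c_j)=D(b_j)+K.$$
If $D(b_j)$ were positive, $D$ would have a positive maximum inside $(a_j,b_j)$, contrary to F1. So $D(b_j)\leq0$, which is the assertion.

\pf{Lemma \ref{reset}}
Lemma \ref{trunc}(b), Lemma \ref{level}(a) and (\ref{esign}) give
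\begin{equation}
h_j'(a_j)\geq0,\qquad h_{j-1}'(b_{j-1}-)\leq0.\label{hsign}
\end{equation}
For $j=2$, the second inequality holds because $h_1=U$ on $[0,b_1]$. Let $z$ minimize $h_j$ over $[b_{j-1},a_j]$.

Suppose $z=b_{j-1}$. Then $h_j'(z)\geq0$, by minimality if $b_{j-1}<a_j$ and by (\ref{hsign}) otherwise. On $[0,z]$ both $V_{b_j,c_j}$ and $V_{b_{j-1},c_{j-1}}$ are multiples of $g$. At $z$ the first has slope at least one and the second at most one, so the first dominates the second. Hence $h_j(a_j)\geq h_j(z)\geq w_{j-1}$, contrary to assumption.

Thus $z>b_{j-1}$. Then $h_j'(z)=0$, where (\ref{hsign}) is used if $z=a_j$, and consequently $h_j''(z)\geq0$. By F3, $f(z)\leq h_j(z)$.

\pf{Proposition \ref{main}}
For $y\geq b_1$ we have $y+w\geq b_1+w_1=V(b_1)>0$. Lemma \ref{level}(a) gives $w_j\leq U_j$, so $a+w\leq V(a)$. Put $\gamma_j=R_j-1$, so that $\gamma_1=0$ and $\gamma_j=\theta(1+\gamma_{j-1})\geq\gamma_{j-1}$. We prove by induction that
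\begin{equation}
U_j-w\leq\gamma_j(b_j+w),\qquad1\leq j\leq J.\label{ind}
\end{equation}
The case $j=J$ gives the proposition, since $V(a)=a+U_J$ and $a\geq b_J$.

For $j=1$, (\ref{ind}) holds because $U_1=w_1\leq w$. Let $j\geq2$. We may assume that $p:=U_j-w>0$. By Lemma \ref{level}(a),
\begin{equation}
U_l-w_l=\delta_l(U_{l-1}-h_l(a_l)),\qquad l\geq2.\label{rec}
\end{equation}
If $h_l(a_l)\geq w_{l-1}$ for all $2\leq l\leq j$, then (\ref{rec}) and $U_1=w_1$ would give $U_j\leq w_j\leq w$. So there is a largest $i\in\{2,\dots,j\}$ with $h_i(a_i)<w_{i-1}$. Take $z\in[b_{i-1},a_i]$ from Lemma \ref{reset}, and put
$$u=h_i(z),\qquad\ell=b_j-z,\qquad P=U_{i-1}-u,\qquad r=w-u,\qquad\Delta=\delta_i\cdots\delta_j.$$
Iterating (\ref{rec}) from $i$ to $j$, and using $h_i(a_i)\geq u$, gives
\begin{equation}
0<p\leq U_j-w_j\leq\Delta P.\label{one}
\end{equation}
Since $f(z)\leq u$, we have $f\leq F:=u+\kappa\ell$ on $[z,b_j]$. Iterating Lemma \ref{level}(b) gives $F-U_j\geq\Delta(F-U_{i-1})>0$, that is,
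$$\kappa\ell-r-p\geq\Delta(\kappa\ell-P)>0.$$
We insert $\Delta\geq p/P$ from (\ref{one}) and obtain
\begin{equation}
p\leq tP,\qquad\mbox{where }t=1-\frac{r}{\kappa\ell}>0.\label{two}
\end{equation}

Let $Z=z+w>0$. The induction hypothesis gives $U_{i-1}-w\leq\gamma_{j-1}Z$, and so $P\leq\gamma_{j-1}Z+r$. Also $Z-r=V_{b_i,c_i}(z)\geq0$.

If $r\leq0$, then (\ref{one}) gives $p\leq P\leq\gamma_{j-1}Z$, and (\ref{ind}) follows. If $r>0$, then $t<1$, and (\ref{two}) gives
$$p\leq\gamma_{j-1}(Z-r)+(1+\gamma_{j-1})\,tr.$$
By the inequality between the arithmetic and geometric means,
$$\frac{r^2}{\kappa\ell}+\theta\ell\geq2r\sqrt{\frac{\theta}{\kappa}}=\frac{2r}{\sqrt\rho+1}=(1-\theta)r,$$
which says that $tr\leq\theta(r+\ell)$. Therefore
$$p\leq\gamma_j(Z-r)+\gamma_j(r+\ell)=\gamma_j(b_j+w),$$
and the induction is complete.

\pf{Theorem \ref{upper}}
By Lemma \ref{trunc}(c) it is enough to bound $V(x)=V^B(x)$ for $B>\max\{x,K\}$. If $x\leq b_1$, then $V(x)=V_{b_1,c_1}(x)$. If $a\in A_J$ and $a\leq x$, Proposition \ref{main} gives
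\begin{equation}
V(a)\leq R_J\max_{j\leq J}V_{b_j,c_j}(x)\leq R_JV_1^*(x).\label{below}
\end{equation}
For $x\in A_J$, Lemma \ref{count} gives $J\leq n+1$. Since $R_{n+1}=1+\theta R_n\leq1+R_n$, we conclude by taking $a=x$.

It remains to treat $x$ in a gap $(a,b)$, with $a\in A_J$. The intervals $(a_j,b_j)$, $2\leq j\leq J$, are further gaps, so $J\leq n$. By (\ref{below}) it suffices to show that
$$V(x)\leq V_1^*(x)+V(a).$$
If $b=b_{J+1}$, this follows from Lemma \ref{level}(a), because $e_{J+1}\leq1$ and $V_{b_{J+1},c_{J+1}}(a)\geq0$. If the gap is flat, consider $D=V-V_{b,0}$, a solution on $[a,b]$. Since $a>K$, we have $D(a)\leq V(a)$ and $D(b)=V(a)-a+K\leq V(a)$. By F1, $D(x)\leq V(a)$. This finishes the proof.

\vspace{0.25cm}
For Theorem \ref{sharp} we need a way to bound all simple barriers at once.

\begin{lemma}\label{crit}
Let $0<x<S$. Suppose that $g(y)/g'(y)\leq S-x+y$ for $y\leq x$, and that $g(x)\leq Sg'(y)$ for $y\geq x$. Then $V_1^*(x)\leq S$.
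\end{lemma}

{\sl Proof.} The first condition makes $g(y)/(S-x+y)$ nondecreasing on $[0,x]$. Hence
$$g(b)-g(c)\geq\frac{(b-c)g(b)}{S-x+b},\qquad0\leq c<b\leq x,$$
and (\ref{simple}) gives $V_{b,c}(x)\leq S$ for $b\leq x$. Let $b>x$. The second condition, together with the last display on $[c,x]$ if $c<x$, gives $g(b)-g(c)\geq(b-c)g(x)/S$. Again $V_{b,c}(x)\leq S$.

\pf{Theorem \ref{sharp}}
Since $R_n\uparrow R_\infty$, we may assume $n<\infty$. Write $s=\sqrt\rho$ and $\omega=2/\sigma^2$. The equation $Lv=0$ becomes
\begin{equation}
v''=\omega(v-\mu v').\label{ode}
\end{equation}
In Steps 1--4 we work only with this equation, allowing $\omega\geq0$ to vanish and taking $K=0$. A solution that starts from the value zero with positive slope keeps a positive slope, since $v''\geq-\omega\mu v'$ while $v\geq0$. So $g'>0$, and the problems (\ref{bvp}) are still uniquely solvable. Fix $\eta\in(0,\frac12)$.

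\vspace{0.1cm}
{\sl Step 1: the coefficients on $[1,\infty)$.} Let $\omega\geq0$ be smooth, equal to $0$ on $[1,2]$ and to $1$ on $[3,\infty)$. To begin with let $\mu(y)=\rho(y-1)$, and let $G$ solve (\ref{ode}) with $G(1)=0$ and $G'(1)=1$. We claim that $\inf G'=0$.

The function $H=\mu G'-G$ satisfies $H(1)=0$ and $H'=\kappa G'-\omega\mu H$, so $H\geq0$. If $G'\geq\alpha>0$, then for $y\geq3$,
$$-G''(y)=H(y)\geq\kappa\alpha\int_3^ye^{-\rho y(y-t)}dt.$$
The right side is asymptotic to $\kappa\alpha/(\rho y)$, which is not integrable at infinity. This contradicts $G'>0$ and proves the claim.

Choose $Y>3$ with $G'(Y)<\eta$. Change $\mu$ beyond $Y$ by letting $\mu'$ decrease smoothly from $\rho$ to a negative value and then increase to $0$, in such a way that $\mu=0$ on $[Y+1,\infty)$. The new $G$ is convex on $[Y+1,\infty)$. So $d=\min G'\in(0,\eta)$ is attained at some $\zeta\in(2,Y+1]$. Put $x=1+d$, so that $G(x)=d$, and choose $\zeta'>\zeta$ with
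\begin{equation}
\frac{\zeta'-\zeta}{G(\zeta')-G(\zeta)}\,G(x)\geq1-\eta.\label{top}
\end{equation}

{\sl Step 2: the coefficients on $[0,1]$.} Let $y_j=(1-1/s)^{n-j}$ for $1\leq j\leq n$. Then $y_n=1$ and $y_j-y_{j-1}=y_j/s$. Let $T$ be large, and then let $\ep>0$ be small.

Put $\mu(0)=-\rho y_1$. Let $\mu'$ equal $\rho$ minus a sum of smooth unimodal bumps, one for each $2\leq j\leq n$, with support in $(y_j-2\ep,y_j-\ep)$ and integral $\rho(y_j-y_{j-1})$. Outside these intervals $\mu$ is successively $\rho(y-y_1),\dots,\rho(y-y_n)$, so it joins the drift of Step 1 smoothly. A5 holds, and for $n=1$ so does A4.

Let $\omega$ be a sum of smooth nonnegative bumps of two types.
\begin{itemize}
\item[I.] For $1\leq j\leq n$, a bump of integral $T$ in $(y_j-\ep,y_j)$. Here $\mu=O(\ep)$.
\item[II.] For $2\leq j\leq n$, a bump of integral $\log(1+s)/(sy_j)$ in $(y_j-3\ep,y_j-2\ep)$. Here $\mu=sy_j+O(\ep)$.
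\end{itemize}
Between these bumps, solutions of (\ref{ode}) are affine. Consider a bump on which $\mu=\mu_0+O(\ep)$. By Gronwall's inequality, up to errors $O(\ep)$, $v$ is constant there and $p=v'$ follows the scalar equation $dp/dt=v-\mu_0p$ in the variable $t=\int\omega\,dy$. The constants in $O(\ep)$ may depend on $T$. In the limit $\ep\to0$, $p$ therefore moves monotonically across each bump, and the total effect is
\begin{equation}
\mbox{I:}\quad p\mapsto p+Tv,\qquad\qquad\mbox{II:}\quad p\mapsto\frac{p+v/y_j}{1+s}.\label{maps}
\end{equation}

{\sl Step 3: simple barriers.} We follow $q=g/g'$ in the limit $\ep\to0$. Up to the first bump, $q(y)=y$. A bump of type I lowers $q$ to less than $1/T$. Between bumps $q$ has slope one, so it reaches the bump of type II at $y_j$ with a value at most $y_j/s+1/T$. That bump replaces $1/q$ by $(1/q+1/y_j)/(1+s)$. This is a continuous increasing map of $q$, and it sends $y_j/s$ to $y_j$. Hence for large $T$ and then small $\ep$,
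\begin{equation}
q(y)<y+\eta,\qquad0\leq y\leq x,\label{c1}
\end{equation}
and $q(1)<2/T$. For $1\leq y\leq x$ we used that $q(y)=q(1)+y-1$.

On $[1,\infty)$, $g/g'(1)$ is the solution with value $q(1)$ and slope $1$ at $1$. For large $T$ it is close to $G$ in $C^1[1,Y+1]$. Since $G(x)=\min G'$, we can also arrange that
\begin{equation}
g(x)<(1+\eta)g'(y),\qquad x\leq y\leq Y+1.\label{c2}
\end{equation}

{\sl Step 4: a strategy with $n+1$ levels.} Take the levels
$$(0,\,y_1-\ep,\,0),\qquad(y_{j-1},\,y_j-\ep,\,y_j-2\ep)\ \ (2\leq j\leq n),\qquad(1,\,\zeta',\,\zeta),$$
and let $v$ be given by (\ref{bvp}) with $K=0$, with slope one on the payment intervals. Then $v(y_1)=y_1$. For $2\leq j\leq n$, $v$ is affine on $[y_j-2\ep,y_j-\ep]$, so (\ref{bvp}) says that it leaves the bump of type II with slope one. By (\ref{maps}), as $\ep\to0$ the values $v(y_j)$ converge to the numbers $v_j$ determined by $v_1=y_1$ and
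$$\frac{v_j-v_{j-1}}{y_j/s}+\frac{v_j}{y_j}=1+s.$$
This is equivalent to $v_j/y_j=1+\theta v_{j-1}/y_{j-1}$, so $v(1)\to R_n$.

On $[1,\zeta']$,
$$v=v(1)e+\frac{\zeta'-\zeta}{G(\zeta')-G(\zeta)}\,G,$$
where $e$ solves (\ref{ode}) with $e(1)=1$ and $e(\zeta)=e(\zeta')$. The function $e$ has a critical point, and by (\ref{ode}) $|e|$ is nondecreasing away from that point. So $e>0$. As $e$ is affine on $[1,2]$, it follows that $e(x)\geq1-d>1-\eta$. With (\ref{top}) we get, for small $\ep$,
\begin{equation}
v(x)>(1-2\eta)(1+R_n).\label{c3}
\end{equation}

{\sl Step 5: return to the model.} Fix all these parameters, replace $\omega$ by $\omega+\ep'$, and take $K=\ep'>0$. Then $\mu$ and $\sigma=(2/(\omega+\ep'))^{1/2}$ are smooth and eventually constant, so A1--A3 hold. The strict inequalities (\ref{c1})--(\ref{c3}) concern solutions on a compact interval, so they persist for small $\ep'$ by continuous dependence. Now $v$ is the value of an admissible strategy. Also (\ref{c2}) extends to all $y\geq x$, since $g$ is convex beyond $Y+1$. Lemma \ref{crit} with $S=x+\eta$ gives
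$$V_1^*(x)\leq1+2\eta,\qquad\mbox{while}\qquad V^*(x)>(1-2\eta)C(\rho,n).$$
By Theorem \ref{upper}, $V^*(x)<\infty$. Since $\eta$ was arbitrary, the theorem is proved.

\vspace{0.25cm}
For Theorem \ref{multi} we return to $V=V^B$ and the notation of Section 2.

\begin{lemma}\label{add}
Let $(a,b)$ be a gap, and let $\pi$ be an $m$-level strategy whose highest barrier is at most $a$. Suppose that $D:=V(a)-V_\pi(a)\geq0$. Then a level $(a,b,c)$ can be added to $\pi$ so that the new strategy $\pi'$ satisfies $0\leq V-V_{\pi'}\leq D$ on $[a,b]$. If $(a,b)=(a_j,b_j)$, then $V(b)-V_{\pi'}(b)=\delta_jD$.
\end{lemma}

{\sl Proof.} The new level does not affect the value on $[0,a]$. If $(a,b)=(a_j,b_j)$, take $c=c_j$. By (\ref{bvp}) and (\ref{jump}), $V-V_{\pi'}=De_j$ on $[a,b]$. If the gap is flat, let $c$ be the target of the highest level of $\pi$. Then $V-V_{\pi'}$ is a solution on $[a,b]$ that equals $D$ at both ends, and we apply F1 to it and to its negative.

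\pf{Theorem \ref{multi}}
Again it suffices to bound $V(x)=V^B(x)$, and we may assume $b_1<x<B$. Let $a=\max(A\cap[0,x])$, say $a\in A_J$. Either $x=a$, or $x$ lies in a gap with left endpoint $a$.

For (a), we select levels from the top down. Put $P_J=1$. For $j=J,\dots,2$, keep level $j$ if $P_j(1-\delta_j)\geq1/m$, and then put $P_{j-1}=\delta_jP_j$. Otherwise discard it and put $P_{j-1}=P_j$. Each kept level lowers $P$ by at least $1/m$, and $P_1>0$. So at most $m-1$ levels are kept.

Let $\pi_1=\pi_{b_1,c_1}$. Obtain $\pi_j$ from $\pi_{j-1}$ by Lemma \ref{add} if level $j$ is kept, and let $\pi_j=\pi_{j-1}$ otherwise. On $A_j$ the difference $V-V_{\pi_j}$ is a constant $D_j\geq0$, and $D_1=0$. For a kept level, $D_j=\delta_jD_{j-1}$. For a discarded level, $D_j=D_{j-1}+U_j-U_{j-1}$. Since $f(a_j)\leq U_{j-1}$, Lemma \ref{level}(b) applies with $F=U_{j-1}+\kappa(b_j-a_j)$ and gives
$$U_j-U_{j-1}\leq(1-\delta_j)\kappa(b_j-a_j).$$
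In both cases, therefore,
$$P_jD_j\leq P_{j-1}D_{j-1}+\frac{\kappa}{m}(b_j-a_j).$$
Summation yields $D_J\leq\kappa(b_J-b_1)/m\leq\kappa(x-K)/m$. The strategy $\pi_J$ has at most $m$ levels. If $x\neq a$, we add one more by Lemma \ref{add}. This proves the first inequality in (a), and the second follows from $V_1^*(x)\geq(x-K)^+$.

For (b), Proposition \ref{main} provides a simple strategy $\pi$ with barrier at most $a$ and
$$0\leq V(a)-V_\pi(a)\leq(1-1/R_\infty)V(a)\leq(1-1/R_\infty)V(x).$$
Adding one level if $x\neq a$, we get $V_2^*(x)\geq V(x)/R_\infty$.

For (c), start with $\pi_{b_1,c_1}$ and add a level for each gap, from left to right. Between successive gaps both $V$ and the value of the strategy have slope one, so Lemma \ref{add} applies each time with $D=0$. By Lemma \ref{count}, the final strategy has at most $n+1$ levels, and its value on $[0,B]$ is $V$.

\pf{Theorem \ref{rate}}
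Let $\beta=\kappa/2$, and let $N$ be an integer that is large in terms of $\rho$. Take $x=2$, $K=N^{-3}$, $\sigma^2=2/N$ and $\mu(y)=y+f(y)$, where
$$f(y)=\frac{\beta}{N}\big(\sin Ny-\alpha(y)\big),\qquad\alpha(y)=0.85+\sqrt{4(y-1)^2+N^{-2}}.$$
Then A1--A3 hold, and $f'\leq\beta(1+2/N)\leq\kappa$. Since $|f(y)|\leq\beta(3+2|y-1|)/N$, for large $N$ we have
\begin{equation}
\alpha(y)\geq0.84+1.6\,|\mu(y)-1|,\qquad y\geq0.\label{alpha}
\end{equation}
For a strategy that keeps the capital bounded, It\^o's formula applied to $e^{-t}X_t^\pi$ gives
\begin{equation}
V_\pi(x)=x+E_x\Big[\int_0^{\tau^\pi}e^{-t}f(X_t^\pi)dt-K\sum_{\tau_i\leq\tau^\pi}e^{-\tau_i}\Big].\label{rep}
\end{equation}

We first bound $V_m^*$. Put $\psi(t)=\frac12(\sin t+\cos t)$, so that $\psi''+\psi'=-\sin$ and $|\psi|,|\psi'|\leq1/\sqrt2$. For a barrier $b$, define
$$\Phi_b(y)=\frac{\beta}{N^2}\Big(1+\psi(Ny)+16e^{N(y-b)/20}\Big),\qquad0\leq y\leq b.$$
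Then $0\leq\Phi_b\leq18\beta/N^2$, and by (\ref{alpha}),
$$L\Phi_b(y)\leq\frac{\beta}{N}\big(-\sin Ny+0.84+1.6\,|\mu(y)-1|\big)\leq-f(y).$$
Moreover, $\Phi_b(c)\leq\Phi_b(b)$ for $c\leq b$. Indeed, with $t=N(b-c)$,
$$16(1-e^{-t/20})\geq0.8\,e^{-0.1}\min\{t,2\}\geq\frac{\min\{t,2\}}{\sqrt2}\geq\psi(Nc)-\psi(Nb).$$
Under a strategy with at most $m$ levels, the capital never moves to a higher waiting interval, so it has at most one stay in each. The only jumps within a stay in the $i$th interval go from $b_i$ to $c_i$. By It\^o's formula for $e^{-t}\Phi_{b_i}(X_t^\pi)$, this stay contributes at most $18\beta/N^2$ to the expected integral in (\ref{rep}). Hence
\begin{equation}
V_m^*(2)\leq2+18m\beta/N^2.\label{mup}
\end{equation}
In particular $V^*(2)<\infty$, by Theorem \ref{upper}.

Next we bound $V^*$ from below. For large $N$, the number of points $z\in[0.98,1.02]$ with $\sin Nz=1$ lies between $N/200$ and $N$. On the interval $I_z=(z-0.2/N,z+0.2/N)$ we have $\sin Ny\geq0.98$ and $\alpha\leq0.9$, so $f\geq0.08\beta/N$. Visit these points in decreasing order: pay down to $z$, wait until the capital leaves $I_z$, and then pay down to the next point. After the last one, pay out everything.

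In $I_z$, the process $N(X_{t/N}-z)$ has variance rate $2$ and drift in $[0,2]$. So the waiting time $S$ satisfies
$$E[e^{-S}]\geq1-\frac{C_1}{N},\qquad E\Big[\int_0^Se^{-t}dt\Big]\geq\frac{C_2}{N},$$
with absolute constants $C_1,C_2>0$. By (\ref{rep}) and the strong Markov property, for large $N$,
$$V^*(2)-2\geq\frac{N}{200}\Big(1-\frac{C_1}{N}\Big)^N\frac{0.08\beta}{N}\cdot\frac{C_2}{N}-\frac{N+1}{N^3}\geq\frac{C_3\beta}{N},$$
where $C_3>0$ is absolute. Finally take $N=\lceil36/C_3\rceil m$. For large $m$, (\ref{mup}) gives $V_m^*(2)\leq4$ and $V^*(2)-V_m^*(2)\geq C_3\beta/(2N)$, which is the assertion.

\end{document}
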